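# NEAR-OPTIMAL ACTIVE SET ALGORITHMS FOR DEGENERATE CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study the minimisation of the maximum of $m$ convex functions with $L$-Lipschitz gradients, given that a minimiser lies within distance $R$ of the starting point. No regularity condition is assumed. Put $Q=LR^2/\delta$. We give a deterministic algorithm which computes one active gradient per iteration and reaches accuracy $\delta$ in $O(m\log^2(2m)+\sqrt{mQ\log(2m)})$ iterations, whereas Nesterov's minimax method uses of order $m\sqrt Q$ gradients. Up to the logarithms, this gradient count is optimal for deterministic algorithms in high dimension. When the gradients are bounded and all $\varepsilon$-active gradients are available, with $\varepsilon\ge\delta$, we also determine the optimal number of iterations in the same sense. Each iteration may use all $m$ function values, and the work of solving subproblems is not counted.

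## 1. INTRODUCTION

Consider the minimax problem

$$\text{(P)}\qquad F^*=\min\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max\{f_j(x): j\in I\},\quad I=\{1,\dots,m\}.$$

Sequential Quadratic Programming methods for (P) linearise the functions $f_j$ at every iteration. When $m$ is large it is usual to linearise only some of them (see [16]). Jian, Quan and Zhang [5] use the $\varepsilon$-active set

$$I_\varepsilon(x)=\{j\in I: F(x)-f_j(x)\le\varepsilon\},$$

and prove global convergence without linear independence of the active gradients. Their aim is to reduce the computational cost, which raises two questions. How many gradient evaluations can be saved by using active functions only? How many iterations does this restriction cost?

We study both questions for convex $f_j$ with $L$-Lipschitz gradients. Suppose that a minimiser has norm at most $R$. Call $x$ a $\delta$-solution if $F(x)-F^*\le\delta$, and put $Q=LR^2/\delta$.

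Nesterov's method [11, Section 2.3] finds a $\delta$-solution in $O(1+\sqrt Q)$ iterations, each using $m$ gradients. If the gradients are bounded by $G$, the subgradient method needs $O(1+(GR/\delta)^2)$ iterations, each using one gradient [11, Section 3.2]. The randomised methods of [2] economise on function values as well as gradients, but their bounds contain powers of $GR/\delta$. Zhang and Sra [15] and Lin and Zhang [8] obtain linear and accelerated rates under quadratic growth from subgradients alone. They treat a wider class of piecewise smooth functions and need few parameters. However, as far as we know, no earlier result improves the factor $m$ in $m\sqrt Q$ without introducing a power of $G$ or of $n$.

We show that this factor is essentially $\sqrt m$. Algorithm A uses a single active gradient per iteration, and needs

$$O\Big(m\log^2(2m)+\sqrt{mQ\log(2m)}\Big)\tag{1.1}$$

iterations (Theorem 3.1). The bound does not depend on $n$, on the size of the gradients, or on any relations among them. In high dimension no deterministic algorithm can use fewer than order $m+\sqrt{mQ}$ gradients, even if it may choose them freely (Theorem 4.1). With bounded gradients and different logarithms, (1.1) also holds when only $F$ and an arbitrary subgradient are observed (Theorem 3.3). For comparison, when an average of $m$ smooth convex functions is accessed one function at a time, the order $m+\sqrt{mQ}$ requires randomisation [14].

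For the second question, suppose that the gradients are bounded by $G$ and that $\varepsilon\ge\delta$. We show that, up to logarithmic factors, the optimal number of iterations for deterministic algorithms using $\varepsilon$-active gradients in high dimension is

$$\min\Big\{(GR/\delta)^2,\ \sqrt Q+\min\{m,\ (GR/\varepsilon)^{2/3}\}\Big\}\tag{1.2}$$

(Theorems 3.2 and 4.1). So the restriction to an $\varepsilon$-active set costs at most an additive term of order $m$, apart from logarithms.

The main tool is a subproblem with one logarithmic barrier term for each function, however many linearisations of that function are stored. The progress made by a new linearisation then depends on the change in the gradient and not on its size (Lemma 2.2).

Several other ingredients are known. The level structure follows Lan [6], and the contracted functions (2.1) follow Doikov and Nesterov [3]. Analytic centres with a proximal term appear in [10]. Updating one model at a time, and balancing this against an outer acceleration, comes from methods for finite sums [7, 12]. The exponent $2/3$ in (1.2) is that of ball oracle acceleration [1]. The lower bounds adapt Nemirovski's construction and its smoothed form in [4].

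## 2. ALGORITHMS

The first two assumptions below hold throughout. The third is used only where stated.

**H1** Each $f_j$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient, where $L>0$.

**H2** $F$ has a minimiser $x^*$ in the ball $B=\{x:\|x\|\le R\}$.

**H3** $\|\nabla f_j(x)\|\le G$ for all $x$ and $j$.

The constants are known to the algorithms. An *iteration* is one evaluation at one point $x$. It gives the values $f_j(x)$, $j\in I$, and any requested gradients $\nabla f_j(x)$ with $j\in I_\varepsilon(x)$. All constants implied by $O(\cdot)$ are absolute.

**LEMMA 2.1.** *Let $\phi$ have an $L'$-Lipschitz gradient, and let $\ell$ be an affine function with $\ell\le\phi$ on $\mathbb R^n$. Then, for every $u$,*
$$\|\nabla\phi(u)-\nabla\ell\|^2\le 2L'\big(\phi(u)-\ell(u)\big).$$

PROOF: Put $q=\nabla\phi(u)-\nabla\ell$. Then $0\le(\phi-\ell)(u-q/L')\le(\phi-\ell)(u)-\|q\|^2/(2L')$. ∎

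**Stages.** The algorithms keep a point $x$ and a number $\underline F\le F^*$, and stop when $F(x)-\underline F\le\delta$. Otherwise they run a *stage* with the fixed numbers

$$\Delta=(F(x)-\underline F)/8,\qquad \lambda=F(x)-4\Delta .$$

The value $F(x)$ does not increase during a stage, and the stage *succeeds* when $F(x)\le\lambda+2\Delta$.

In Section 3 we compute a number of iterations, the *budget*, with the following property. If $F^*\le\lambda$, then subproblem (2.3) below always has a finite value and the stage succeeds within the budget. So if (2.3) has no finite value, or the budget is used up without success, we end the stage and set $\underline F:=\lambda$. In every case a stage multiplies $F(x)-\underline F$ by at most $3/4$.

**Cycles.** A stage is divided into *cycles*, during each of which $x$ is fixed. For a parameter $\theta\in(0,1]$ define

$$\phi_j(w)=\frac{f_j((1-\theta)x+\theta w)-(1-\theta)F(x)}{\theta}-\lambda,\qquad \phi=\max_{j\in I}\phi_j .\tag{2.1}$$

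Evaluating these functions at $w$ takes one iteration, at the point $(1-\theta)x+\theta w$. Each $\phi_j$ is convex and has a $\theta L$-Lipschitz gradient, which is bounded by $G$ under H3. Convexity of $f_j$ gives $\phi_j\le f_j-\lambda$. Moreover

$$F((1-\theta)x+\theta w)-\lambda=(1-\theta)(F(x)-\lambda)+\theta\phi(w).\tag{2.2}$$

A cycle ends when it has found $w$ with $\phi(w)\le\Delta$. Then $x$ is replaced by $(1-\theta)x+\theta w$.

**The subproblem.** The *cut* of $\phi_j$ at $u$ is the affine function $\phi_j(u)+\nabla\phi_j(u)^T(\cdot-u)$. Let $M_j$ be the maximum of the cuts of $\phi_j$ stored in the current cycle, with $M_j\equiv-\infty$ if there are none. Thus $M_j\le\phi_j$.

For parameters $S\ge\Gamma>0$, define the convex nonincreasing function

$$h(s)=\max\{0,\log(S/s)\}\quad(s>0),\qquad h(s)=+\infty\quad(s\le0),\qquad h(+\infty)=0 .$$

Given $\sigma>0$, a point $p\in B$ and a closed convex set $D\subseteq B$, the subproblem is

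$$P=\min_w\Psi(w),\qquad \Psi(w)=\frac{\|w-p\|^2}{2\sigma^2}+\sum_{j\in I}h\big(\Gamma-M_j(w)\big)\quad(w\in D),\tag{2.3}$$

with $\Psi=+\infty$ outside $D$. This is a convex program whose data have already been computed.

If $P<\infty$, there is a unique solution $z$, which we call the *centre*. Strong convexity gives

$$\Psi(w)\ge P+\frac{\|w-z\|^2}{2\sigma^2}\qquad\text{for all }w .\tag{2.4}$$

We call $s_j=\Gamma-M_j(z)\in(0,+\infty]$ the *slack* of $j$. Storing a cut or shrinking $D$ can only increase $\Psi$. The next lemma measures the increase.

**LEMMA 2.2.** *Suppose that $\theta L\sigma^2\le\Gamma/8$ and $P<\infty$. Let $w$ satisfy $\Psi(w)\le P+1/32$, and put $u=2w-z$; in particular, $w=u=z$ is allowed. If $s_j<S$ and $\phi_j(u)\ge2\Gamma$, then storing the cut of $\phi_j$ at $u$ increases $P$ by at least $1/5$.*

PROOF: Write $s=s_j$, and let $\Psi_j$ be $\Psi$ without its $j$-th barrier term. Since $0<s<S$, that term is continuous at $z$ and has subdifferential $\partial M_j(z)/s$ there. Hence there is $\xi\in\partial M_j(z)$ with $-\xi/s\in\partial\Psi_j(z)$.

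Put $\ell(y)=M_j(z)+\xi^T(y-z)$, so that $\ell\le M_j\le\phi_j$. By strong convexity of $\Psi_j$,

$$\Psi_j(y)\ge P-h(s)-\frac{\ell(y)-\ell(z)}{s}+\frac{\|y-z\|^2}{2\sigma^2}\qquad\text{for all }y.\tag{2.5}$$

First we bound $\ell(u)$. Let $\rho=(\Gamma-\ell(w))/s$, which is positive because $\Psi(w)<\infty$. We have

$$h(\Gamma-M_j(w))\ge h(\rho s)\ge h(s)-\log\rho .$$

Adding (2.5) at $y=w$ gives $\rho-1-\log\rho\le1/32$. The left side is decreasing on $(0,1]$ and exceeds $0.037$ at $\rho=3/4$. So $\rho>3/4$, and

$$\Gamma-\ell(u)=(2\rho-1)s\ge s/2 .$$

Also $\|u-z\|=2\|w-z\|\le\sigma/2$ by (2.4).

Let $c$ be the new cut, and put $e=\phi_j(u)-\ell(u)\ge\Gamma+s/2$. Lemma 2.1 gives

$$\sigma\|\nabla c-\nabla\ell\|\le\sqrt{2\theta L\sigma^2e}\le\sqrt{\Gamma e/4}\le e/2 .$$

Take any $y$ and write $t=\|y-z\|/\sigma$. Since $\|y-u\|\le\sigma(t+1)$, we obtain $c(y)-\ell(y)\ge e(1-t)/2$. The new model $M_j^+=\max\{M_j,c\}$ is at least $\max\{\ell,c\}$, and $s/(2e)\le1$. Therefore

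$$M_j^+(y)-\ell(y)\ge\frac{s}{2e}\big(c(y)-\ell(y)\big)\ge\frac{s(1-t)}4 .$$

Finally, the tangent to $h$ at $s$ gives

$$h(\Gamma-M_j^+(y))\ge h(s)+\frac{M_j^+(y)-\ell(z)}{s}.$$

Adding this to (2.5), we see that the new objective at $y$ is at least

$$P+\frac{1-t}{4}+\frac{t^2}{2}\ge P+\frac7{32}>P+\frac15 .\qquad∎$$

We now describe one stage of each algorithm. The first uses one active gradient per iteration, so it works for every $\varepsilon\ge0$.

**ALGORITHM A.** Parameters:

$$\tilde m=m(1+\log m),\quad\theta=\min\Big\{1,\sqrt{\frac{\tilde m\Delta}{LR^2}}\Big\},\quad\Gamma=\frac\Delta2,\quad S=m\Gamma,\quad\sigma^2=\frac{\Gamma}{8\theta L}.$$

STEP 0. Set $p:=0$.

STEP 1. If $F(x)\le\lambda+2\Delta$, the stage has succeeded. Otherwise start a cycle: form (2.1), delete all cuts and set $D:=B$.

STEP 2. Compute the centre $z$. Evaluate $\phi(z)$, and $\nabla\phi_j(z)$ for one $j$ with $\phi_j(z)=\phi(z)$.

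STEP 3. If $\phi(z)\le\Delta$, set $x:=(1-\theta)x+\theta z$ and $p:=z$, and go to Step 1. Otherwise store the cut of $\phi_j$ at $z$ and go to Step 2.

The second algorithm assumes H3 and $\varepsilon>0$, and uses all $\varepsilon$-active gradients. Within a cycle it keeps a point $v$ and contracts a second time, with a parameter $\tau\in(0,1]$:

$$\psi_j(w)=\frac{\phi_j((1-\tau)v+\tau w)-(1-\tau)\phi(v)}{\tau},\qquad\psi=\max_{j\in I}\psi_j .\tag{2.6}$$

Put $T=1/(\theta\tau)$. Each $\psi_j$ is convex and satisfies $\psi_j\le\phi_j$. Its gradient is $(L/T)$-Lipschitz and bounded by $G$. One iteration gives all the values $\psi_j(w)$, together with the gradients of those $\psi_j$ for which $\psi(w)-\psi_j(w)\le\varepsilon T$.

**ALGORITHM B.** Parameters: $\Gamma=\varepsilon T/4$ and $S=2\Gamma+4GR$. The numbers $\theta,\tau,\sigma$ are chosen in the proof of Theorem 3.2, and satisfy $\sigma^2\le\Delta T/L$.

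STEP 0. Set $p:=0$.

STEP 1. Perform Step 1 of Algorithm A, and set $v:=x$.

STEP 2. Compute $P$ and the centre $z$. If $\phi(v)\le\Delta$, set $x:=(1-\theta)x+\theta v$ and $p:=z$, and go to Step 1. Otherwise evaluate (2.6) at $z$, and let $J=\{j:\psi(z)-\psi_j(z)\le4\Gamma\}$.

STEP 3. Solve

$$\min\{\Psi(w):\ \psi_j(z)+\nabla\psi_j(z)^T(w-z)\le0,\ j\in J\}.\tag{2.7}$$

If the optimal value, possibly $+\infty$, is at least $P+1/32$, add the constraints of (2.7) to $D$ and go to Step 2.

STEP 4. Evaluate $\psi$ at the solution $w$ of (2.7). If $\psi(w)\le\Delta/2$, set $v:=(1-\tau)v+\tau w$ and go to Step 2.

STEP 5. Put $u=z$ if $\psi(z)\ge2\Gamma$, and $u=2w-z$ otherwise. Evaluate $\phi$ at $u$, store the cut at $u$ of one $\phi_j$ with $\phi_j(u)=\phi(u)$, and go to Step 2.

The next lemma shows that Step 4 can fail only because of a function outside the active set, and that a failure supplies a point for Lemma 2.2.

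**LEMMA 2.3.** (i) *Whenever Step 5 is reached, $\phi(u)\ge2\Gamma$.*

(ii) *If $G\sigma\le\varepsilon T$, then Step 5 is never reached.*

PROOF: In Step 4 we have $\|w-z\|\le\sigma/4$ by (2.4). The constraints of (2.7) then give

$$\psi_j(w)\le\frac{L}{2T}\|w-z\|^2\le\frac\Delta2,\qquad j\in J .$$

So if Step 5 is reached, there is $i\notin J$ with $\psi_i(w)>0$. For this index $\psi_i(z)<\psi(z)-4\Gamma$.

(i) If $\psi(z)\ge2\Gamma$, then $\phi(u)=\phi(z)\ge\psi(z)\ge2\Gamma$. Otherwise, since $w$ is the midpoint of $z$ and $u$,

$$\phi(u)\ge\psi_i(u)\ge2\psi_i(w)-\psi_i(z)>4\Gamma-\psi(z)>2\Gamma .$$

(ii) The constraint of (2.7) for a maximising index at $z$ gives $\psi(z)\le G\sigma/4$. Hence

$$\psi_i(w)\le\psi_i(z)+G\sigma/4<G\sigma/2-\varepsilon T<0,$$

which is a contradiction. ∎

## 3. COMPLEXITY ANALYSIS

In this section we compute the budgets and sum them over the stages. In each cycle $P$ starts at zero and never decreases. At any moment of a stage, let $P_k$ be the last value of $P$ in cycle $k$, taking the current value for an unfinished cycle.

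**LEMMA 3.1.** (i) *A stage has at most $3/\theta$ cycles. In Algorithm B, each cycle updates $v$ in Step 4 at most $3/\tau$ times.*

(ii) *If $F^*\le\lambda$, then (2.3) always has a finite value, and at every moment*

$$\sum_kP_k\le\frac{R^2}{2\sigma^2}+\frac{3m}{\theta}\log\frac S\Gamma .$$

*The last term can be omitted if no cut is ever stored.*

PROOF: (i) By (2.2), after $k$ cycles we have $F(x)-\lambda-\Delta\le3\Delta(1-\theta)^k$. This is less than $\Delta$ for $k=\lceil2/\theta\rceil\le3/\theta$.

A cycle of Algorithm B starts with $\phi(v)=F(x)-\lambda\le4\Delta$. By (2.6), after $k$ updates we have $\phi(v)-\Delta/2\le\frac72\Delta(1-\tau)^k$. This is less than $\Delta/2$ for $k=\lceil2/\tau\rceil\le3/\tau$.

(ii) We have $\psi_j(x^*)\le\phi_j(x^*)\le f_j(x^*)-\lambda\le0$. By convexity, $x^*$ satisfies every constraint added to $D$, and $M_j(x^*)\le0$. Hence $\Psi(x^*)$ is finite, and (2.4) gives

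$$P+\frac{\|x^*-z\|^2}{2\sigma^2}\le\Psi(x^*)\le\frac{\|x^*-p\|^2}{2\sigma^2}+m\log\frac S\Gamma .$$

The last term is absent if there are no cuts. The first cycle has $p=0$, and the last centre of each cycle is the point $p$ of the next. Summing over the cycles proves the claim. ∎

**THEOREM 3.1.** *Suppose that H1 and H2 hold. After a start of at most $m+1$ iterations, the stages of Algorithm A find a $\delta$-solution. The total number of iterations is*

$$O\Big(m\log^2(2m)+\sqrt{mQ\log(2m)}\Big),$$

*and each iteration computes the gradient of one function which attains the maximum.*

PROOF: *The start.* Begin at $x=0$. At each point select a maximising index $j$. If $j$ is new, store the linearisation of $f_j$ and move to a minimiser over $B$ of the maximum of the stored linearisations. Let $\underline F$ be the minimum value, so that $\underline F\le F^*$.

An index is repeated within $m+1$ iterations, and we then end the start. At that point

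$$F(x)=f_j(x)\le\underline F+\tfrac L2(2R)^2=\underline F+2LR^2 .$$

*One cycle.* Suppose that $F^*\le\lambda$. A cut is stored only when $\phi_j(z)>\Delta=2\Gamma$. We divide the cuts of cycle $k$ into three kinds, according to the slack just before the cut is stored.

(a) $s_j=+\infty$. This is the first cut of $\phi_j$, so there are at most $m$ such cuts.

(b) $s_j<S$. By Lemma 2.2 with $w=z$, there are at most $5P_k$ such cuts.

(c) $S\le s_j<+\infty$. Let $c'$ be the previous cut of $\phi_j$, taken at a centre $z'$ with optimal value $P'$. Then

$$\frac{\theta L}2\|z-z'\|^2\ge\phi_j(z)-c'(z)\ge\phi_j(z)-M_j(z)\ge s_j\ge m\Gamma .$$

The function $\Psi$ has not decreased since $z'$ was the centre. So (2.4), applied at that time, gives

$$P\ge P'+\frac{\|z-z'\|^2}{2\sigma^2}\ge P'+\frac{m\Gamma}{\theta L\sigma^2}=P'+8m .$$

Each index therefore has at most $P_k/(8m)$ cuts of this kind, and there are at most $P_k/8$ in total.

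Thus cycle $k$ takes at most $m+1+6P_k$ iterations.

*One stage.* By Lemma 3.1, the number of iterations is at most

$$\frac{3(m+1)}\theta+6\Big(\frac{8\theta LR^2}\Delta+\frac{3m\log m}\theta\Big)\le\frac{18\tilde m}\theta+\frac{48\theta LR^2}\Delta\le66\max\Big\{\tilde m,\sqrt{\frac{\tilde mLR^2}{\Delta}}\Big\}.$$

We take the last expression as the budget.

*All stages.* The values of $\Delta$ lie in $(\delta/8,\,LR^2/4]$, and each is at most $3/4$ of the preceding one. The maximum equals $\tilde m$ only if $\Delta\ge LR^2/\tilde m$, which holds in $O(\log(2m))$ stages. The budgets of the other stages are dominated by a geometric series with sum $O(\sqrt{\tilde mQ})$. This proves the theorem. ∎

**COROLLARY 3.1.** *Suppose that H1 holds, that the solution set $X^*$ is nonempty, and that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$. Given $\mu>0$, a point $x^0$ and a bound $E\ge F(x^0)-F^*$ with $E\ge2\delta$, a $\delta$-solution can be found in*

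$$O\Big(\Big(m\log^2(2m)+\sqrt{m\log(2m)\,L/\mu}\Big)\log\frac E\delta\Big)$$

*iterations, each using one active gradient.*

PROOF: Move the origin to $x^0$, and apply Theorem 3.1 with $R^2=2E/\mu$ and accuracy $E/2$. Then $Q=4L/\mu$. Halve $E$ and repeat from the new point. ∎

Next we show how the other $\varepsilon$-active gradients reduce the number of iterations.

**THEOREM 3.2.** *Suppose that H1–H3 hold and $\varepsilon>0$. Put $\Lambda=\log(2+GR/\min\{\varepsilon,\delta\})$. With suitable parameters, the stages of Algorithm B find a $\delta$-solution in*

$$O\Big(\Lambda^2\Big[1+\sqrt Q+\min\Big\{\Big(\frac{GR}\varepsilon\Big)^{2/3},\ m+\Big(\frac{mLR^2}\varepsilon\Big)^{1/3}\Big\}\Big]\Big)$$

*iterations, using only $\varepsilon$-active gradients.*

PROOF: Start with $x=0$ and $\underline F=F(0)-GR$. There are $O(\Lambda)$ stages, and the sum of $\sqrt{LR^2/\Delta}$ over them is $O(\sqrt Q)$.

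Consider a stage with $F^*\le\lambda$. A pass through Steps 2–5 takes at most three iterations, and takes none if it ends the cycle in Step 2. We count the remaining passes for two choices of parameters.

*First choice.* Let

$$T=m+\Big(\frac{mLR^2}\varepsilon\Big)^{1/3}+\sqrt{\frac{LR^2}\Delta},\qquad\theta=\frac mT,\qquad\tau=\frac1m,\qquad\sigma^2=\min\Big\{\frac\Gamma{8\theta L},\frac{\Delta T}L\Big\}.$$

Then

$$\frac{R^2}{\sigma^2}=\max\Big\{\frac{32mLR^2}{\varepsilon T^2},\frac{LR^2}{\Delta T}\Big\}\le32T .$$

Every cut is taken at a point $u$ with $\|u\|\le3R$, and by Lemma 2.3 (i) it is positive there. Since centres lie in $B$, an index which already has a cut satisfies $s_j\le\Gamma+4GR<S$. So Lemma 2.2 applies to every cut in a cycle except the first for each index.

Thus, in each cycle, at most $3/\tau$ passes update $v$ and at most $m$ passes store a first cut. Every other pass increases $P$ by at least $1/32$. By Lemma 3.1 the number of passes is at most

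$$\frac3\theta\Big(\frac3\tau+m\Big)+32\sum_kP_k\le12T+32\Big(16T+3T\log\frac S\Gamma\Big).$$

This is $O(\Lambda T)$, because $S/\Gamma\le2+16GR/\varepsilon$.

*Second choice.* Let

$$T=1+\Big(\frac{GR}\varepsilon\Big)^{2/3}+\sqrt{\frac{LR^2}\Delta},\qquad\theta=1,\qquad\tau=\frac1T,\qquad\sigma^2=\min\Big\{\frac{\varepsilon^2T^2}{G^2},\frac{\Delta T}L\Big\}.$$

Now $R^2/\sigma^2\le T$. There is only one cycle, and by Lemma 2.3 (ii) no cut is stored. By Lemma 3.1 there are at most $3T+32\cdot T/2=19T$ passes.

In either case, take three times the bound on the number of passes as the budget. Summing over the stages and using the better choice proves the theorem. ∎

Algorithm A needs to know which function attains the maximum. The last result of this section removes that need. It concerns the number of evaluations only, since its algorithm computes centroids exactly. We use two published facts.

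**(F1)** For a log-concave probability density on $\mathbb R^n$, every closed half-space containing the centroid has probability at least $1/\mathrm e$ [9, Lemma 5.12].

**(F2)** For a centred Gaussian measure, the measure of a finite intersection of slabs $\{y:|a_i^Ty|\le b_i\}$ is at least the product of their measures [13].

**THEOREM 3.3.** *Suppose that H1–H3 hold, and put $\Lambda=\log(2+GR/\delta)$. There is a deterministic algorithm which knows $m,L,G,R$, observes at each iteration only the value of $F$ and an arbitrary subgradient of $F$, and finds a $\delta$-solution in $O(m\Lambda^2+\sqrt{m\Lambda Q})$ iterations.*

PROOF: Start as in Theorem 3.2. In each stage use the functions (2.1), with

$$\theta=\min\Big\{1,\sqrt{\frac{m\Lambda\Delta}{LR^2}}\Big\},\qquad\Gamma=\frac\Delta2,\qquad\sigma^2=\min\Big\{R^2,\frac\Gamma{8\theta L}\Big\}.$$

Let $\nu$ be the centred Gaussian measure on $\mathbb R^n$ whose covariance is $\sigma^2$ times the identity. The stage keeps a polyhedron $K$, initially $\mathbb R^n$, which is not reset between cycles.

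At each iteration let $z$ be the centroid of $\nu$ restricted to $K$. Evaluate $\phi(z)$ and a subgradient $g$ of $\phi$ at $z$. If $\phi(z)\le\Delta$, set $x:=(1-\theta)x+\theta z$, which ends the cycle. Otherwise intersect $K$ with $\{c\le\Gamma\}$, where $c=\phi(z)+g^T(\cdot-z)$. If $\nu(K)=0$, end the stage and set $\underline F:=\lambda$.

Since $c(z)>\Gamma$, (F1) shows that $\nu(K)\le(1-1/\mathrm e)^N$ after $N$ such intersections.

Suppose now that $F^*\le\lambda$. We bound $\nu(K)$ from below. For each of the $N$ functions $c$, write $g=\sum_j\pi_j\nabla\phi_j(z)$ as a convex combination of active gradients, and put $g^*=\sum_j\pi_j\nabla\phi_j(x^*)$. Apply Lemma 2.1 at $x^*$ to the cut at $z$ of each active $\phi_j$, and average with the weights $\pi_j$. Since $\phi_j(x^*)\le0$, this gives

$$c(x^*)\le-\frac{\|g-g^*\|^2}{2\theta L}.$$

Let $U$ be the set of all $y$ satisfying the following slab conditions:

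- $|(g-g^*)^Ty|\le2\sigma\|g-g^*\|$, for each of the $N$ functions $c$;
- $|\nabla\phi_j(x^*)^Ty|\le\Gamma/2$, for each $j\in I$ and each cycle so far.

For $y\in U$ we have

$$c(x^*+y)\le-\frac{\|g-g^*\|^2}{2\theta L}+2\sigma\|g-g^*\|+\frac\Gamma2\le2\theta L\sigma^2+\frac\Gamma2\le\Gamma .$$

Hence $x^*+U\subseteq K$.

Each slab of the first kind has measure at least $0.95$. A standard normal variable lies in $[-t,t]$ with probability at least $\frac12\min\{t,1\}$, so each slab of the second kind has measure at least $(2+4\sigma G/\Gamma)^{-1}$. By the proof of Lemma 3.1 (i), there are at most $3m/\theta$ slabs of the second kind. Since $U=-U$,

$$\nu(x^*+U)=\exp\Big(-\frac{\|x^*\|^2}{2\sigma^2}\Big)\int_U\cosh\Big(\frac{y^Tx^*}{\sigma^2}\Big)\,d\nu(y)\ge\exp\Big(-\frac{R^2}{2\sigma^2}\Big)\nu(U).$$

By (F2), it follows that $\nu(K)>0$ and

$$N\log\frac{0.95}{1-1/\mathrm e}\le\frac{R^2}{2\sigma^2}+\frac{3m}\theta\log\Big(2+\frac{4\sigma G}\Gamma\Big).$$

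The logarithm on the left exceeds $0.4$. The one on the right is $O(\Lambda)$, because $\sigma\le R$ and $\Gamma>\delta/16$. Also $R^2/\sigma^2\le1+16\theta LR^2/\Delta$.

The stage has at most $N+3/\theta$ iterations, so a budget of $O(m\Lambda+\sqrt{m\Lambda LR^2/\Delta})$ suffices. Summing over the $O(\Lambda)$ stages completes the proof. ∎

## 4. LOWER BOUNDS

In this section we construct problems which show that the preceding bounds are nearly optimal. When $\varepsilon=0$ we read $GR/\varepsilon$ as $+\infty$.

**THEOREM 4.1.** *Let $T$ be a positive integer with $T<(GR/(2\delta))^2$. Suppose that a deterministic algorithm returns a $\delta$-solution within $W$ iterations for every problem on $\mathbb R^n$ satisfying H1–H3, where $n\ge W+T+1$.*

(i) *If $T<\max\{m,\sqrt{mQ/8}\}$, then on some problem the algorithm computes at least $T$ gradients. This holds even if it may request gradients of inactive functions.*

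(ii) *If the algorithm receives only $\varepsilon$-active gradients, and*
$$T<\max\Big\{\sqrt{Q/8},\ \min\{m,(GR/(4\varepsilon))^{2/3}\}\Big\},$$
*then $W\ge T$.*

PROOF: Take orthonormal vectors $v_1,\dots,v_T$ and a number $\beta\in(0,G]$. Put

$$d=\frac{\beta R}{\sqrt T},\qquad\gamma=\frac d{4T},\qquad a_i(x)=\beta v_i^Tx-i\gamma\quad(1\le i\le T),\qquad x^*=-\frac R{\sqrt T}\sum_{i=1}^Tv_i .$$

Then $\|x^*\|=R$ and $a_i(x^*)\le-d$. We use two families of problems.

*The linear family, for $T<m$.* Let $\beta=G$. Take $f_i=a_i$ for $i\le T$, and $f_j\equiv-d$ for $j>T$. Then H1–H3 hold and $F^*=-d$. If $v_i^Tx=0$ for some $i$, then

$$F(x)-F^*\ge d-T\gamma>d/2>\delta .$$

*The smooth family, for an integer $1\le k\le\min\{m,T\}$ with $T<\sqrt{kQ/8}$.* Let

$$\beta=\min\Big\{G,\frac{kLR}{4T^{3/2}}\Big\},\qquad\omega=\frac{\beta^2}{2L},\qquad a_0\equiv-d+2\omega .$$

Then $2\omega\le k\gamma\le d/4$. For $1\le j\le k$, let $C_j$ consist of $0$ and the indices $i\in\{1,\dots,T\}$ with $i\equiv j\pmod k$. Define

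$$f_j(x)=\max\Big\{\sum_{i\in C_j}\pi_ia_i(x)-\omega\|\pi\|^2:\ \pi\ge0,\ \sum_{i\in C_j}\pi_i=1\Big\},$$

and let $f_j=f_1$ for $j>k$.

The maximiser $\pi(x)$ is the projection of $(a_i(x)/(2\omega))_{i\in C_j}$ onto the simplex, and

$$\nabla f_j(x)=\beta\sum_{i\in C_j\setminus\{0\}}\pi_i(x)v_i .$$

Hence $f_j$ is convex, and its gradient is bounded by $\beta$ and has Lipschitz constant $\beta^2/(2\omega)=L$. The projection has the form $\pi_i=\max\{0,a_i-\eta\}/(2\omega)$ for some $\eta$, and each $\pi_l$ is at most $1$. Therefore

$$\pi_i(x)=0\quad\text{whenever }a_i(x)\le a_l(x)-2\omega\text{ for some }l\in C_j.\tag{4.1}$$

We have $f_j\ge a_0-\omega$ everywhere, and by (4.1) equality holds at $x^*$. So H2 holds and $F^*=-d+\omega$. If $v_i^Tx=0$ for some $i$, then $F(x)\ge-T\gamma-\omega$, and

$$F(x)-F^*\ge\frac d2=\min\Big\{\frac{GR}{2\sqrt T},\frac{kLR^2}{8T^2}\Big\}>\delta .$$

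*Choice of the vectors.* We choose the $v_i$ while the algorithm runs. Each is taken orthogonal to the vectors already chosen and to all points evaluated so far, including the current one. Those still unchosen at the end are also taken orthogonal to the output. The bound on $n$ makes this possible.

If $v_i$ is unchosen when a point $x$ is evaluated, then $a_i(x)=-i\gamma$. Thus all function values can be reported without choosing any new vector. If some vector is still unchosen at the end, the estimates above show that the output is not a $\delta$-solution. So the algorithm must force all $T$ vectors to be chosen.

(i) If $T<m$, use the linear family. Each gradient forces at most one choice.

Otherwise use the smooth family with $k=m$. When $\nabla f_j(x)$ is requested, choose $v_l$ for the smallest unchosen index $l\ge1$ in $C_j$, if there is one. Every other unchosen index $i\ge1$ in $C_j$ satisfies

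$$a_i(x)\le a_l(x)-k\gamma\le a_l(x)-2\omega .$$

By (4.1), $v_i$ does not enter the gradient. Again each gradient forces at most one choice, so at least $T$ gradients are needed.

(ii) If $T<\sqrt{Q/8}$, use the smooth family with $k=1$. All the functions coincide, so by the argument in (i) each iteration forces at most one choice.

Otherwise $T<m$ and $T<(GR/(4\varepsilon))^{2/3}$. Use the linear family, in which $\gamma=GR/(4T^{3/2})>\varepsilon$. Among the unchosen indices only the smallest can be $\varepsilon$-active. Again each iteration forces at most one choice, so $W\ge T$. ∎

To combine the results, consider deterministic algorithms for problems satisfying H1–H3 which work in every dimension, use only $\varepsilon$-active gradients, and have a number of iterations bounded independently of $n$. Let $\mathcal G(\varepsilon)$ be the least worst-case number of gradients with which such an algorithm finds a $\delta$-solution. Let $\mathcal N(\varepsilon)$ be the least worst-case number of iterations.

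**THEOREM 4.2.** *Put*

$$A_1=\min\Big\{\Big(\frac{GR}\delta\Big)^2,\ m+\sqrt{mQ}\Big\},\qquad A_2=\min\Big\{\Big(\frac{GR}\delta\Big)^2,\ \sqrt Q+\min\Big\{m,\Big(\frac{GR}\varepsilon\Big)^{2/3}\Big\}\Big\}.$$

*There are absolute constants $c_0,C_0>0$ such that*

(i) *for every $\varepsilon\ge0$,*
$$c_0A_1-1\le\mathcal G(\varepsilon)\le C_0(1+A_1)\log^2(2m);$$

(ii) *for every $\varepsilon\ge\delta$,*
$$c_0A_2-1\le\mathcal N(\varepsilon)\le C_0(1+A_2)\log^2(2+GR/\delta).$$

PROOF: The lower bounds follow from Theorem 4.1 with the largest admissible $T$. They are trivial if there is no admissible $T$.

For the upper bounds, the subgradient method supplies the term $(GR/\delta)^2$. Theorem 3.1 then gives (i). If $\varepsilon\ge\delta$, we have

$$\Big(\frac{mLR^2}\varepsilon\Big)^{1/3}\le\big(m\cdot\sqrt Q\cdot\sqrt Q\big)^{1/3}\le m+\sqrt Q,$$

so Theorem 3.2 gives (ii). ∎

**REMARK 4.1.** The two upper bounds come from different algorithms. For $0<\varepsilon<\delta$, Theorems 3.1, 3.2 and 4.1 still bound $\mathcal N(\varepsilon)$ from both sides, but the bounds do not always agree. We have not determined $\mathcal N(\varepsilon)$ in that range or at $\varepsilon=0$.
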